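\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Nonparametric testing of the purity of a quantum state in quantum homodyne tomography with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We test whether one mode of light is in a pure or a mixed state, from $n$ homodyne measurements of known efficiency $0<\eta<1$. The null hypothesis contains all pure states. The alternative contains the states $\rho$ with $1-\Tr\rho^2\geq\varphi_n$ for which the operator $\rho-\rho^2$, once normalized, has mean photon number at most a fixed $E>1/2$. No other regularity is assumed.

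We show that the minimax testing rate is $n^{-1/2}$ when $\eta>1/3$, although the classical bound for reconstructing a density matrix is $\eta>1/2$. The value $1/3$ is critical. For $\eta<1/3$ the rate is $n^{-h(\eta)/2+o(1)}$ with $h(\eta)<1$. Here $h(\eta)$ is the probability that planar Brownian motion started at the origin hits, before the unit circle, one of the two discs of radius $2\eta/(1+\eta)$ internally tangent to that circle at $\pm1$. A U-statistic which does not depend on $E$ attains these rates, and an adaptive choice of the phases does not improve the exponents.
\end{abstract}
\textbf{AMS subject classifications:} 62G10, 62G20, 81V80, 30C85.\\
\textbf{Key Words:} Deconvolution, detection efficiency, Hardy's uncertainty principle, harmonic measure, minimax testing rate, purity, quadratic functional, quantum homodyne tomography, Wigner function.

\section{Introduction}
\label{sec:1}

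The state of a mode of light is described by a density matrix $\rho$, which is a positive operator of trace one, or equivalently by its Wigner function $W_\rho:\R^2\to\R$. The state is pure if $\rho$ has rank one, and mixed otherwise. The two cases are separated by the \emph{impurity}
\[
m(\rho):=1-\Tr\rho^2=1-2\pi\int W_\rho^2,
\]
which vanishes exactly on pure states. In Quantum Homodyne Tomography (QHT) one samples from the Radon transform of $W_\rho$. The detectors have an efficiency $\eta<1$, and this adds Gaussian noise to the data.

M\'eziani (2006) \cite{Mez06} proposed to estimate $\int W_\rho^2$ from such data in order to tell pure states from mixed ones. That paper works with classes of infinitely differentiable Wigner functions, and its condition for a parametric rate ties $\eta$ to the smoothness of the unknown state. We study the decision problem itself. How small an impurity can be detected if the level of the test must hold for \emph{every} pure state, and how does the answer depend on $\eta$?

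\paragraph{}
The efficiency has long been a central issue in QHT. D'Ariano, Leonhardt and Paul (1995) \cite{DLP} found that the pattern functions which give unbiased estimators of the matrix elements in the Fock basis require $\eta>1/2$. We refer to Esposito \textit{et al.} (2016) \cite{Esp} for the later debate on this bound. The statistical theory was set out by Artiles, Gill and Gu\c{t}\u{a} (2005) \cite{AGG}. For noisy data, Butucea, Gu\c{t}\u{a} and Artiles (2007) \cite{BGA} and Lounici, M\'eziani and Peyr\'e (2018) \cite{LMP} estimated the Wigner function. Aubry, Butucea and M\'eziani (2009) \cite{ABM} and Alquier, M\'eziani and Peyr\'e (2013) \cite{AMP} estimated the density matrix. M\'eziani (2008) \cite{Mez08} gave upper bounds for testing a single known state when $\eta>1/2$. The rates in these works are obtained under exponential-type decay of the density matrix or of the Fourier transform of $W_\rho$.

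More recently, Straeter, Tsesmelis and Kwek (2026) \cite{STK} used homodyne U-statistics for the purity and the partial transpose moments of a state truncated in the Fock basis. In finite dimension, the sample complexity of testing or estimating purity is studied, among others, by Akresh and Beckey (2026) \cite{AB} and Lee and Wadhwa (2026) \cite{LW}. There the statistician chooses the measurement. We know of no earlier minimax result for the composite hypothesis of purity in noisy QHT.

\paragraph{}
Our contribution is to determine the exponent of the minimax testing rate for every known $\eta\in(0,1)$. The alternatives are the states whose impurity has bounded energy, in the sense that $(\rho-\rho^2)/m(\rho)$ has mean photon number at most a fixed $E>1/2$. A bound on the energy of $\rho$ alone would not allow any polynomial rate (Remark~\ref{rmq:class}). The rate is
\[
n^{-1/2}\quad\text{if }\eta>1/3,\qquad\qquad n^{-h(\eta)/2+o(1)}\quad\text{if }\eta\leq1/3,
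\]
where $h(\eta)$ is a harmonic measure, $h(1/3)=1$, and $h(\eta)<1$ for $\eta<1/3$. So the critical efficiency of this problem is $1/3$. Below it, the same exponent holds in every neighbourhood of every pure state of finite energy, provided $E$ is large enough for that state. It also holds when the phases are chosen adaptively.

The threshold has a simple origin. Suppose that two copies of $\rho$ met on a balanced beam splitter. The probability of finding exactly one photon in the dark output is zero if and only if $\rho$ is pure. This probability is a quadratic functional whose Fourier kernel decays like $e^{-|t|^2/2}$, against $e^{-|t|^2/4}$ for a matrix element. It can therefore be estimated from single-copy data under twice as much noise. The lower bound rests on Hardy's uncertainty principle \cite{Har}, whose critical constant corresponds exactly to $\eta=1/3$.

Several tools are borrowed. The two-copy description of purity is the swap test of Ekert \textit{et al.} (2002) \cite{Eke}. The generating function of the dark output and its relation to losses appear in Lupu-Gladstein \textit{et al.} (2024) \cite{LHHG}. We approach Hardy's theorem through the Bargmann transform, as in Vemuri (2008) \cite{Vem}. Duality and complex analysis were combined to obtain exact exponents by Polyanskiy, Suresh and Wu (2017) \cite{PSW} in population recovery. Our least favourable states hide a positive operator in a tangent direction to the set of pure states. The role of these directions in certifying a given finite-dimensional state is known, see Xu (2026) \cite{Xu} and the references there.

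\paragraph{}
Sections~\ref{sec:2} and~\ref{sec:3} give the definitions and the model. The test is built in Section~\ref{sec:4}. The theorems are stated in Section~\ref{sec:5} and illustrated in Section~\ref{sec:6}. Sections~\ref{sec:7} and~\ref{sec:8} prove the upper bounds, and Section~\ref{sec:9} proves the lower bounds.

\section{Preliminaries}
\label{sec:2}

\subsection{Definition}

Let $\mathcal{C}(E)$ be the class of states defined in \eqref{class} below. For $\varphi>0$ we consider
\[
\left\{\begin{array}{ll}
H_0: & \rho\text{ is pure},\\
H_1(\varphi): & \rho\in\mathcal{C}(E)\text{ and }m(\rho)\geq\varphi .
\end{array}\right.
\]
The risk of a test $\Delta\in\{0,1\}$ based on $n$ observations is
\[
\mathcal{R}_n(\Delta,\varphi)=\sup_{\rho\in H_0}P_\rho(\Delta=1)+\sup_{\rho\in H_1(\varphi)}P_\rho(\Delta=0).
\]
We fix $0<\alpha<1$ throughout. The \textit{minimax testing rate} is
\[
\varphi_n^*=\inf\Big\{\varphi>0:\ \inf_\Delta\mathcal{R}_n(\Delta,\varphi)\leq\alpha\Big\}.
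\]
The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. The norm of $\mathbb{L}_2(\R)$ and the operator norm are both written $\|\cdot\|$. Scalar products are linear in the second argument, and $\hat f$ is the unitary Fourier transform of $f$.

\subsection{Quantum Homodyne Tomography}

On $\mathbb{L}_2(\R)$ let $\bQ$ be multiplication by the variable, $\bP=-i\,d/dx$ and $\bR=(\bQ,\bP)$. The photon number operator is $\bN=(\bQ^2+\bP^2-1)/2$. Its eigenvectors $|0\rangle,|1\rangle,\ldots$ are the Hermite functions. We call $\Tr(\rho\bN)\in[0,\infty]$ the \emph{energy} of $\rho$. For a unit vector $\psi$ we write $\mathcal{E}(\psi)$ for the energy of $\kb{\psi}{\psi}$.

A homodyne detector superposes the beam with a strong reference laser of phase $\phi$. With perfect photodetectors it measures the observable $\theta_\phi\cdot\bR$, where $\theta_\phi=(\cos\phi,\sin\phi)$. Real photodetectors register only a fraction $\eta$ of the photons. See Leonhardt (1997) \cite{Leo} for the physics, and Folland (1989) \cite{Fol} for the standard phase space formulas used below.

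\section{Statistical context}
\label{sec:3}

\subsection{Problem formulation}

We observe independent pairs $(Y_\ell,\Phi_\ell)$, $\ell=1,\ldots,n$, where $\Phi_\ell$ is uniform on $[0,\pi]$ and
\begin{equation}
\label{model}
Y_\ell=\sqrt\eta\,X_\ell+\sqrt{(1-\eta)/2}\;\xi_\ell .
\end{equation}
Given $\Phi_\ell=\phi$, the variable $X_\ell$ has the law of $\theta_\phi\cdot\bR$ in the state $\rho$. The $\xi_\ell$ are independent standard Gaussian variables, independent of everything else, and $0<\eta<1$ is known. We put
\[
Z_\ell=Y_\ell/\sqrt\eta,\qquad\gamma=\frac{1-\eta}{4\eta}.
\]
Thus $\eta=1/2$ corresponds to $\gamma=1/4$, and $\eta=1/3$ to $\gamma=1/2$.

The operator $\rho-\rho^2$ is positive and has trace $m(\rho)$. We define
\begin{equation}
\label{class}
\mathcal{C}(E)=\big\{\rho:\ \Tr[(\rho-\rho^2)\bN]\leq E\,m(\rho)\big\}.
\end{equation}
This class contains all pure states and all states with at most $E$ photons. It also covers the contamination model $\rho=(1-\epsilon)\kb{\psi}{\psi}+\epsilon\tau$, where $\epsilon\leq1/2$, $\tau$ is a state with $\tau\psi=0$, and both $\psi$ and $\tau$ have energy at most $E/2$. Indeed, in that case $\rho-\rho^2\leq\epsilon(\kb{\psi}{\psi}+\tau)$ and $m(\rho)\geq\epsilon$.

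\subsection{Properties of Wigner functions and remarkable equations}

\paragraph{Fourier transforms}
For a trace class operator $\tau$ and $t\in\R^2$ let $\Wt_\tau(t)=\Tr(\tau e^{it\cdot\bR})$. This is the Fourier transform of the Wigner function of $\tau$. Every state satisfies
\begin{equation}
\label{basic}
|\Wt_\rho|\leq1,\qquad\int|\Wt_\rho|^2=2\pi\Tr\rho^2\leq2\pi,
\end{equation}
and the model \eqref{model} reads
\begin{equation}
\label{fourier}
\Ex_\rho[e^{isZ}\mid\Phi=\phi]=\Wt_\rho(s\theta_\phi)\,e^{-\gamma s^2}.
\end{equation}
We write $p_\rho(y|\phi)$ for the density of $Z$ given $\Phi=\phi$. It extends by linearity to a function $p_\tau$ for every trace class $\tau$, and $p_{\tau^*}=\overline{p_\tau}$.

\paragraph{Two copies of the state}
On $\mathbb{L}_2(\R)\otimes\mathbb{L}_2(\R)$ consider the two commuting modes $\bR_\pm=(\bR_1\pm\bR_2)/\sqrt2$. Their photon numbers satisfy $\bN_++\bN_-=\bN_1+\bN_2$. Let $\Pi_j$ be the projection on the eigenspace $\bN_-=j$. The exchange of the two factors is $(-1)^{\bN_-}$, so $\Pi_{\rm odd}=\sum_{j\text{ odd}}\Pi_j$ projects on the antisymmetric subspace.

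Let $\rho=\sum_j\mu_j\kb{e_j}{e_j}$ be a spectral decomposition with $\mu_j>0$, and put $e_i\wedge e_j=(e_i\otimes e_j-e_j\otimes e_i)/\sqrt2$. Then
\begin{equation}
\label{wedge}
\Pi_{\rm odd}(\rho\otimes\rho)\Pi_{\rm odd}=\sum_{i<j}\mu_i\mu_j\kb{e_i\wedge e_j}{e_i\wedge e_j},
\qquad\sum_{i<j}\mu_i\mu_j=\frac{m(\rho)}2 .
\end{equation}
If $\rho\in\mathcal{C}(E)$, then also
\begin{equation}
\label{pairenergy}
\sum_{i<j}\mu_i\mu_j\big(\mathcal{E}(e_i)+\mathcal{E}(e_j)\big)=\sum_j\mu_j(1-\mu_j)\mathcal{E}(e_j)\leq2E\cdot\frac{m(\rho)}2 .
\end{equation}

For complex $|x|<1$, Mehler's formula gives $\Wt_{x^{\bN}}(t)=(1-x)^{-1}\exp(-\frac{1+x}{4(1-x)}|t|^2)$. By Weyl inversion,
\begin{equation}
\label{mehler}
x^{\bN_-}=\int_{\R^2}g_x(t)\,e^{i\sqrt2\,t\cdot\bR_-}dt,\qquad
g_x(t)=\frac1{\pi(1-x)}\exp\Big(-\frac{1+x}{2(1-x)}|t|^2\Big).
\end{equation}
Differentiating at $x=0$ gives
\begin{equation}
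\label{pione}
\Pi_1=\int_{\R^2}b_*(t)\,e^{i\sqrt2\,t\cdot\bR_-}dt,\qquad b_*(t)=\frac1\pi(1-|t|^2)e^{-|t|^2/2}.
\end{equation}
Our basic functional is the probability of one photon in the dark output,
\[
\Lambda(\rho):=\Tr[(\rho\otimes\rho)\Pi_1]=\int_{\R^2}b_*(t)|\Wt_\rho(t)|^2dt .
\]
The second copy is only a mathematical device, since each observation uses one copy.

\begin{lm}
\label{lm:witness}
We have $\Lambda(\rho)\geq0$, with equality if and only if $\rho$ is pure. For each $E>1/2$ there is $c_E>0$ such that $\Lambda(\rho)\geq c_E\,m(\rho)$ on $\mathcal{C}(E)$.
\end{lm}

\paragraph{A harmonic measure}
Suppose that $\gamma>1/2$, that is $\eta<1/3$, and let
\[
r=\frac1{2\gamma+1}=\frac{2\eta}{1+\eta}<\frac12 .
\]
Let $D_\pm$ be the closed discs of radius $r$ centred at $\pm(1-r)$, and
\[
\Omega_\gamma=\{x\in\mathbb{C}:|x|<1\}\setminus(D_+\cup D_-).
\]
Let $u_\gamma$ be the bounded harmonic function on $\Omega_\gamma$ with boundary values $1$ on $\partial D_\pm$ and $0$ on the unit circle, the points $\pm1$ excepted. We define
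\[
h(\eta)=h_\gamma:=u_\gamma(0).
\]
This is the Brownian hitting probability described in the abstract. For $\eta\geq1/3$ the discs contain the origin, and we set $h(\eta)=1$.

\begin{lm}
\label{lm:harmonic}
Let $\gamma>1/2$.
\begin{enumerate}
\item For $0<|y|\leq1$ we have $h_\gamma-Cy^2\leq u_\gamma(iy)<h_\gamma$.
\item If $1/2<\gamma'<\gamma$, then $h_{\gamma'}\leq(\gamma/\gamma')h_\gamma$.
\item We have $h_\gamma<1$ and $4\gamma/(1+4\gamma^2)\leq h_\gamma\leq1/\gamma$.
\end{enumerate}
\end{lm}

Both lemmas are proved in Section~\ref{sec:8}.

\section{Testing procedure}
\label{sec:4}

\subsection{Kernel estimator}

Define the frequency cutoff $T$ by $e^{\gamma T^2}=\sqrt n$. We assume $n$ so large that $T\geq1$. Let $a$ be the uniform probability density on $\{v\in\R^2:|v|\leq1/T\}$. With a real, bounded, radial function $b$ we associate the functional
\[
\Lambda_b(\rho)=\iint a(v)b(t)\,\Wt_\rho(v+t)\Wt_\rho(v-t)\,dv\,dt .
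\]
The integral converges absolutely by \eqref{basic}.

\begin{defi}
Put
\[
M(t_1,t_2)=\tfrac14\,a\big(\tfrac{t_1+t_2}2\big)\,b\big(\tfrac{t_1-t_2}2\big)\,\mathbb{I}(|t_1-t_2|\leq2T)
\]
and
\[
K(y,\phi;y',\phi')=\pi^2\iint_{\R^2}|ss'|\,M(s\theta_\phi,s'\theta_{\phi'})\,e^{\gamma(s^2+s'^2)}e^{i(sy+s'y')}ds\,ds' .
\]
The kernel $K$ is real and symmetric. The estimator of $\Lambda_b(\rho)$ is the U-statistic
\[
\widehat\Lambda_b=\frac1{n(n-1)}\sum_{k\neq\ell}K(Z_k,\Phi_k;Z_\ell,\Phi_\ell).
\]
\end{defi}

The smoothing by $a$ is there because two observations never have the same phase. The kernel in the arXiv version of \cite{Mez06} does not involve the observed phases, which is suitable only for phase-invariant states. None of our proofs relies on that estimator.

\begin{defi}
For $\eta\geq1/3$ let $b_n=b_*$. For $\eta<1/3$ let
\begin{equation}
\label{bn}
b_n(t)=\frac1{iI_n}\int_{-1}^1n^{u_\gamma(iy)/2}\,y(1+y^2)\,g_{iy}(t)\,dy,
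\end{equation}
where $I_n=\int_{-1}^1n^{u_\gamma(iy)/2}y^2(1+y^2)\,dy$. Our test is
\begin{equation}
\label{test}
\Delta_n=\mathbb{I}\big(\widehat\Lambda_{b_n}>C_*\varphi_n\big),\qquad
\varphi_n=\begin{cases}
n^{-1/2}&\text{if }\eta>1/3,\\
(\log n)^4\,n^{-1/2}&\text{if }\eta=1/3,\\
(\log n)^{9/2}\,n^{-h(\eta)/2}&\text{if }\eta<1/3.
\end{cases}
\end{equation}
The constant $C_*$ depends only on $\eta$ and $\alpha$, and is fixed in Section~\ref{sec:7}.
\end{defi}

The function \eqref{bn} is real, because $u_\gamma(iy)$ is even and $g_{-iy}=\overline{g_{iy}}$. It is bounded, because $|g_{iy}|\leq1/\pi$.

\subsection{Bias-variance decomposition}

The first proposition holds for all states, with no condition on energy or smoothness.

\begin{prp}
\label{prp:risk}
Let
\[
V_1=\sup_{|t|\leq T}(1+|t|)^3|b(t)|e^{\gamma|t|^2},\qquad V_2=\sup_{|t|\leq T}|b(t)|e^{2\gamma|t|^2}.
\]
There is a constant $C$, depending only on $\eta$, such that for every state $\rho$
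\[
|\Ex_\rho\widehat\Lambda_b-\Lambda_b(\rho)|\leq2\pi\sup_{|t|>T}|b(t)|,\qquad
\operatorname{Var}_\rho(\widehat\Lambda_b)\leq C\Big(\frac{V_1^2}n+\frac{T^{12}V_2^2}{n^2}\Big).
\]
\end{prp}

The second one shows that replacing $\Lambda$ by $\Lambda_{b_n}$ makes no error under $H_0$ and only a small \emph{relative} error under $H_1$.

\begin{prp}
\label{prp:kernel}
\begin{enumerate}
\item For every pure state $\rho$, $\Lambda_{b_n}(\rho)=0$.
\item For fixed $E>1/2$, $|\Lambda_{b_n}(\rho)-\Lambda(\rho)|\leq o(1)\,m(\rho)$ uniformly on $\mathcal{C}(E)$.
\item If $\eta<1/3$, then for all $t\in\R^2$
\begin{equation}
\label{bnbound}
|b_n(t)|\leq C(\log n)^{3/2}\,n^{-h(\eta)/2}\big(1+\sqrt n\,e^{-\gamma|t|^2}\big).
\end{equation}
\end{enumerate}
\end{prp}

The proofs are given in Section~\ref{sec:8}.

\section{Main results}
\label{sec:5}

In this section $\eta$ is known and $E>1/2$ is fixed. The constants may depend on $\eta$, $E$ and $\alpha$. The first theorem gives the nonparametric regime and the second the parametric one.

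\begin{thm}
\label{theo:1}
Let $0<\eta<1/3$. Then $h(\eta)<1$, and for every $\varepsilon>0$ and all large $n$,
\[
n^{-h(\eta)/2-\varepsilon}\leq\varphi_n^*\leq C(\log n)^{9/2}\,n^{-h(\eta)/2}.
\]
The upper bound is attained by the test \eqref{test}.
\end{thm}

\begin{thm}
\label{theo:2}
Let $1/3<\eta<1$. Then for all large $n$,
\[
c\,n^{-1/2}\leq\varphi_n^*\leq C\,n^{-1/2}.
\]
For $\eta=1/3$ the same holds with an additional factor $(\log n)^4$ in the upper bound. The upper bounds are attained by the test \eqref{test}.
\end{thm}

The test does not use $E$, so it is adaptive to this parameter. The third theorem is a stronger, local form of the lower bound in Theorem~\ref{theo:1}. It shows that the loss of the parametric rate is caused neither by null states of high energy nor by the random design.

\begin{thm}
\label{theo:3}
Let $0<\eta<1/3$, let $\psi_0$ be a unit vector with $\mathcal{E}(\psi_0)<2E-1$, and let $\varepsilon>0$. For all large $n$ there are a pure state $\rho_{0,n}$ and a state $\rho_{1,n}\in\mathcal{C}(E)$ of rank two with the following properties.
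\begin{enumerate}
\item Both states have energy less than $2E-1$ and lie within $\varepsilon$ of $\kb{\psi_0}{\psi_0}$ in trace norm.
\item $m(\rho_{1,n})\geq n^{-h(\eta)/2-\varepsilon}$.
\item The total variation distance between the laws of the $n$ observations under $\rho_{0,n}$ and $\rho_{1,n}$ tends to $0$. This holds uniformly over all rules which choose each phase $\Phi_\ell$, possibly at random, from the earlier observations.
\end{enumerate}
\end{thm}

\begin{rmq}
By Lemma~\ref{lm:harmonic}, the exponent $h(\eta)/2$ is equivalent to $2\eta$ as $\eta\to0$. Table~\ref{tab:1} gives some of the resulting bounds.
\end{rmq}

\begin{table}[htbp]
\caption{Exponent of the minimax testing rate}
\label{tab:1}
\centering
\begin{tabular}{llllll}
\hline\noalign{\smallskip}
$\eta$ & $\geq1/3$ & $1/4$ & $1/5$ & $1/10$ & $1/20$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$h(\eta)/2$ & $1/2$ & $[0.461,0.5)$ & $[0.4,0.5)$ & $[0.211,0.223]$ & $[0.104,0.106]$\\
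\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\begin{rmq}
\label{rmq:class}
If $\mathcal{C}(E)$ is replaced by the set of all states of energy at most $E$, then $\varphi_n^*\geq c/\log n$ for every $\eta<1$ and all large $n$. The reason is that a small impurity may then sit at very high energy. This is proved in Section~\ref{sec:9.4}.
\end{rmq}

\begin{rmq}
For $\eta\leq1/3$ we determine the exponent but not the factor $n^{o(1)}$. Our upper bounds remain valid if one adds the smoothness conditions of \cite{Mez06}. We do not claim the lower bound of Theorem~\ref{theo:1} under those conditions.
\end{rmq}

\section{Examples}
\label{sec:6}

Table~\ref{tab:2} lists three common mixed states. The first is a single photon lost with probability $\epsilon$. The second mixes the even and odd Schr\"odinger cats with weights $1-\epsilon$ and $\epsilon$, the cats being built on two opposite coherent states of energy $\bar n$. The third is the thermal state of energy $\bar n$. The values of $\Lambda$ follow from \eqref{wedge} in the first two cases and from a Gaussian integral in the third.

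\begin{table}[htbp]
\caption{Examples of mixed states}
\label{tab:2}
\centering
\begin{tabular}{llll}
\hline\noalign{\smallskip}
State & $m(\rho)$ & $\Lambda(\rho)$ & in $\mathcal{C}(E)$ if\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Lossy photon & $2\epsilon(1-\epsilon)$ & $\epsilon(1-\epsilon)$ & $E\geq1/2$\\
Decohered cat & $2\epsilon(1-\epsilon)$ & $2\bar n\,\epsilon(1-\epsilon)/\sinh(2\bar n)$ & $E\geq\bar n\coth(2\bar n)$\\
Thermal state & $2\bar n/(2\bar n+1)$ & $\bar n/(\bar n+1)^2$ & $E\geq\bar n+1/2$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

For instance, with $\eta=0.4$ the test detects a decoherence $\epsilon$ of order $n^{-1/2}$ in a cat of fixed size. It does not need to know that the source was meant to produce a cat.

\section{Proof of the upper bounds of theorems}
\label{sec:7}

We first show that, with $C_0$ depending only on $\eta$,
\begin{equation}
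\label{mse}
\sup_\rho\Ex_\rho\big|\widehat\Lambda_{b_n}-\Lambda_{b_n}(\rho)\big|^2\leq C_0^2\varphi_n^2,
\end{equation}
where the supremum is over all states. Recall that $T^2=(\log n)/(2\gamma)$.

\paragraph{The case $\eta\geq1/3$}
Here $b_n=b_*$ and $\gamma\leq1/2$. We have
\[
\sup_{|t|>T}|b_*(t)|\leq CT^2n^{-1/(4\gamma)},\qquad\frac{V_2}n\leq CT^2\max\big(n^{-1},n^{-1/(4\gamma)}\big).
\]
If $\gamma<1/2$, then $V_1\leq C$, and both the bias and $T^6V_2/n$ are $o(n^{-1/2})$. If $\gamma=1/2$, then $V_1\leq CT^5$, and the bias, $V_1/\sqrt n$ and $T^6V_2/n$ are all at most $CT^8n^{-1/2}$. In both cases Proposition~\ref{prp:risk} gives \eqref{mse}.

\paragraph{The case $\eta<1/3$}
Put $s_n=(\log n)^{3/2}n^{-h(\eta)/2}$. By \eqref{bnbound}, $|b_n(t)|\leq Cs_n$ for $|t|>T$, and $|b_n(t)|\leq Cs_n\sqrt n\,e^{-\gamma|t|^2}$ for $|t|\leq T$. Hence $V_1\leq CT^3s_n\sqrt n$ and $V_2\leq Cs_nn$. Proposition~\ref{prp:risk} bounds the root mean square error by $CT^6s_n$, which is \eqref{mse}.

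\paragraph{The two errors of the test}
Take $C_*=C_0\sqrt{2/\alpha}$. Under $H_0$ we have $\Lambda_{b_n}(\rho)=0$, so Chebyshev's inequality gives $P_\rho(\Delta_n=1)\leq\alpha/2$. By Lemma~\ref{lm:witness} and Proposition~\ref{prp:kernel}, $\Lambda_{b_n}(\rho)\geq c_Em(\rho)/2$ on $\mathcal{C}(E)$ for large $n$. If $m(\rho)\geq4C_*\varphi_n/c_E$, then $\Lambda_{b_n}(\rho)\geq2C_*\varphi_n$, and $P_\rho(\Delta_n=0)\leq\alpha/2$. This proves the upper bounds in Theorems~\ref{theo:1} and~\ref{theo:2}.\qed

\section{Proof of the Propositions}
\label{sec:8}

\paragraph{Main tools}
We use \eqref{basic}--\eqref{pione} and the extended maximum principle, see Ransford (1995) \cite{Ran}. It states that a subharmonic function on a bounded plane domain is nonpositive if it is bounded above and has nonpositive upper limits at all but finitely many boundary points.

\subsection{Proof of Lemma~\ref{lm:witness}}

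The Bargmann transform \cite{Bar}
\begin{equation}
\label{bargmann}
\mathcal{B}f(z)=\pi^{-1/4}\int_\R f(x)\,e^{-z^2/2+\sqrt2zx-x^2/2}dx
\end{equation}
is unitary from $\mathbb{L}_2(\R)$ onto the entire functions in $\mathbb{L}_2(\pi^{-1}e^{-|z|^2}d^2z)$. It sends $|j\rangle$ to $z^j/\sqrt{j!}$.

Let $e,e'$ be orthonormal, with transforms $F,G$. The transform of $e\wedge e'$ is $(F(z_1)G(z_2)-G(z_1)F(z_2))/\sqrt2$. In the variables $z_\pm=(z_1\pm z_2)/\sqrt2$, the projection $\Pi_1$ keeps the term of degree one in $z_-$. This term is
\[
z_-\,(F'G-FG')(z_+/\sqrt2).
\]
The Wronskian of two linearly independent entire functions is not identically zero, so $\Pi_1(e\wedge e')\neq0$. By \eqref{wedge},
\[
\Lambda(\rho)=\sum_{i<j}\mu_i\mu_j\|\Pi_1(e_i\wedge e_j)\|^2,
\]
and the first assertion follows.

The orthonormal pairs with $\mathcal{E}(e)+\mathcal{E}(e')\leq4E$ form a compact set, because $\bN$ has compact resolvent and $\mathcal{E}$ is lower semicontinuous. So $\|\Pi_1(e\wedge e')\|^2\geq c>0$ on this set. By \eqref{pairenergy} and Markov's inequality, such pairs carry at least half of the total weight $m(\rho)/2$. Hence $\Lambda(\rho)\geq c\,m(\rho)/4$.\qed

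\subsection{Proof of Lemma~\ref{lm:harmonic}}

Write $(1+x)/(1-x)=e^{\sigma+i\vartheta}$. This maps the unit disc conformally onto the strip $|\vartheta|<\pi/2$. The Poisson kernels at $\pm1$ are
\[
P_\pm(x)=\frac{1-|x|^2}{|1\mp x|^2}=e^{\pm\sigma}\cos\vartheta,
\]
and inside the unit disc $D_\pm=\{P_\pm\geq2\gamma\}$. The point $x=iy$ corresponds to $\sigma=0$, $\vartheta=2\arctan y$.

1. The function $y\mapsto u_\gamma(iy)$ is even, nonnegative, and smooth near $0$. This gives the lower bound. For the upper bound, extend $u_\gamma$ by $1$ on the two discs. The extension is continuous, positive and superharmonic on the strip. Fix $0<\vartheta_0<\pi/2$. On the connected set $\Omega_\gamma\cap\{\vartheta>\vartheta_0/2\}$ consider the bounded superharmonic function
\[
U(\sigma,\vartheta)=u_\gamma(\sigma,\vartheta_0-\vartheta)-u_\gamma(\sigma,\vartheta).
\]
It vanishes on the line $\vartheta=\vartheta_0/2$ and is positive on the line $\vartheta=\pi/2$. It also vanishes on the boundaries of the discs, since $|\vartheta_0-\vartheta|\leq\vartheta$ and so the reflected point lies in the same disc. By the minimum principle $U>0$. At $(0,\vartheta_0)$ this is the claim for $0<y<1$. The other values follow from symmetry and from $u_\gamma(\pm i)=0$.

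2. The maximum principle gives $u_\gamma\geq P_\pm/(2\gamma)$ on $\Omega_\gamma$. Hence $u_\gamma\geq\gamma'/\gamma$ on the boundaries of the larger discs which define $\Omega_{\gamma'}$. Therefore $u_\gamma\geq(\gamma'/\gamma)u_{\gamma'}$ on $\Omega_{\gamma'}$.

3. The strong maximum principle gives $h_\gamma<1$. The function $P_++P_-$ is bounded on $\Omega_\gamma$ and vanishes on the unit circle away from $\pm1$. Since $P_+P_-\leq1$, it lies between $2\gamma$ and $2\gamma+1/(2\gamma)$ on $\partial D_\pm$. So
\[
2\gamma\,u_\gamma\leq P_++P_-\leq\big(2\gamma+1/(2\gamma)\big)u_\gamma ,
\]
and we evaluate at $0$, where $P_\pm=1$.\qed

\subsection{Proof of Proposition~\ref{prp:risk}}

By \eqref{fourier} and polar coordinates,
\[
\Ex_\rho\widehat\Lambda_b=\iint M(t_1,t_2)\Wt_\rho(t_1)\Wt_\rho(t_2)\,dt_1dt_2 .
\]
The change of variables $t_1=v+t$, $t_2=v-t$ has Jacobian $4$. So this is the integral defining $\Lambda_b(\rho)$, restricted to $|t|\leq T$. By \eqref{basic} and the Cauchy--Schwarz inequality, $\int|\Wt_\rho(v+t)\Wt_\rho(v-t)|dt\leq2\pi$. This proves the bound on the bias.

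Let $K_1(y,\phi)=\Ex_\rho K(y,\phi;Z,\Phi)$. Hoeffding's variance formula \cite{Hoe} gives
\[
\operatorname{Var}_\rho(\widehat\Lambda_b)\leq\frac4n\|K_1\|_\infty^2+\frac2{n(n-1)}\|K\|_\infty^2 .
\]
On the support of $M$ we have $|v|\leq1/T$ and $|t|\leq T$. Hence $|t_j|\leq|t|+1\leq2T$ and $|t_j|^2\leq|t|^2+3$ for $j=1,2$. Since $a\leq T^2/\pi$, this gives $\|K\|_\infty\leq CT^6V_2$. It also gives $e^{\gamma|t_1|^2}|b(t)|\leq CV_1(1+|t_1|)^{-3}$. As $\int\frac14a(\frac{t_1+t_2}2)dt_2=1$ and $|\Wt_\rho|\leq1$, we obtain
\[
|K_1(y,\phi)|\leq\pi\int_\R|s|e^{\gamma s^2}\int|M(s\theta_\phi,t_2)|\,dt_2\,ds\leq CV_1\int_\R\frac{|s|\,ds}{(1+|s|)^3}\leq CV_1 .
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prp:kernel}}

\paragraph{Proof of 1 and 2}
We start from
\[
\Wt_\rho(v+t)\Wt_\rho(v-t)=\Tr\big[(\rho\otimes\rho)\,e^{i\sqrt2\,v\cdot\bR_+}e^{i\sqrt2\,t\cdot\bR_-}\big].
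\]
By \eqref{mehler}, \eqref{pione} and Fubini's theorem,
\[
\Lambda_{b_n}(\rho)=\Tr[(\rho\otimes\rho)\mathbf{A}\mathbf{B}],\qquad\mathbf{A}=\int a(v)e^{i\sqrt2\,v\cdot\bR_+}dv .
\]
Here $\mathbf{B}=\Pi_1$ if $\eta\geq1/3$. If $\eta<1/3$, then $\mathbf{B}=\sum_j\beta_j\Pi_j$ with
\[
\beta_j=\frac{i^{j-1}}{I_n}\int_{-1}^1n^{u_\gamma(iy)/2}\,y^{j+1}(1+y^2)\,dy .
\]
We have $\beta_1=1$, and $\beta_j=0$ for even $j$. For $j\geq3$, $|\beta_j|$ is at most the mean of $y^2$ under the probability density $I_n^{-1}n^{u_\gamma(iy)/2}y^2(1+y^2)$. By Lemma~\ref{lm:harmonic}, the continuous function $u_\gamma(iy)$ has its only maximum at $y=0$. So this mean tends to $0$, and in all cases $\|\mathbf{B}-\Pi_1\|\to0$.

The contraction $\mathbf{A}$ commutes with every $\Pi_j$, so $\mathbf{A}\mathbf{B}=\Pi_{\rm odd}\mathbf{A}\mathbf{B}\Pi_{\rm odd}$. By \eqref{wedge},
\[
\Lambda_{b_n}(\rho)=\sum_{i<j}\mu_i\mu_j\langle e_i\wedge e_j,\mathbf{A}\mathbf{B}\,e_i\wedge e_j\rangle .
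\]
For a pure state the sum is empty, which proves 1.

Next, $\mathbf{A}\mathbf{B}-\Pi_1=\mathbf{A}(\mathbf{B}-\Pi_1)+\Pi_1(\mathbf{A}-1)$. Since $(v\cdot\bR_+)^2\leq|v|^2(2\bN_++1)$ and $\bN_+\leq\bN_1+\bN_2$,
\[
\|(\mathbf{A}-1)e_i\wedge e_j\|\leq\frac{\sqrt2}T\big(2\mathcal{E}(e_i)+2\mathcal{E}(e_j)+1\big)^{1/2}.
\]
With \eqref{pairenergy} and Jensen's inequality we get, on $\mathcal{C}(E)$,
\[
|\Lambda_{b_n}(\rho)-\Lambda(\rho)|\leq\frac{m(\rho)}2\Big(\|\mathbf{B}-\Pi_1\|+\frac{\sqrt{8E+2}}T\Big).
\]
This proves 2.

\paragraph{Proof of 3}
The domain $\Omega_\gamma$ is simply connected, so $u_\gamma=\re F$ for a holomorphic $F$ with $F(0)=h_\gamma$. The function $u_\gamma$ is symmetric about the imaginary axis. By the Cauchy--Riemann equations, $F$ is therefore real on that axis. Putting $x=iy$ in \eqref{bn} gives
\[
b_n(t)=\frac i{I_n}\int_{-i}^{i}n^{F(x)/2}\,x(1-x^2)\,g_x(t)\,dx .
\]
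On $\Omega_\gamma$ the modulus of the integrand is at most
\[
\frac2\pi\,n^{u_\gamma(x)/2}\,e^{-P_+(x)|t|^2/2},
\]
so the integrand is bounded. By Schwarz reflection, $F$ extends holomorphically across $\partial\Omega_\gamma\setminus\{\pm1\}$. Apply Cauchy's theorem on $\Omega_\gamma\cap\{\re x>0\}$ with a small disc around $1$ removed, and let that disc shrink. The segment $[-i,i]$ is then replaced by the right half of the unit circle together with $\partial D_+$.

On the unit circle $u_\gamma=P_+=0$. On $\partial D_+$ we have $u_\gamma=1$ and $P_+=2\gamma$. Hence
\[
|b_n(t)|\leq CI_n^{-1}\big(1+\sqrt n\,e^{-\gamma|t|^2}\big).
\]
Finally, $u_\gamma(iy)\geq h_\gamma-Cy^2$ gives $I_n\geq c(\log n)^{-3/2}n^{h_\gamma/2}$. This proves \eqref{bnbound}.\qed

\section{Proofs of lower bounds}
\label{sec:9}

The main task is to prove Theorem~\ref{theo:3}. We take a function $\psi_1$ with compact support and a function $\psi_2$ whose Fourier transform has compact support. We put $\psi=\psi_1+\psi_2$ and $\chi=\psi_1-\psi_2$. For a vector $k$ and a number $\epsilon>0$, the two hypotheses are, up to normalization,
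\begin{equation}
\label{hyp}
\tau_0=\kb{\psi+k}{\psi+k},\qquad\tau_1=\kb{\psi-k}{\psi-k}+4\epsilon\kb{\chi}{\chi}.
\end{equation}
Their difference is
\begin{equation}
\label{diff}
\tau_0-\tau_1=2(J+J^*),\qquad J=\kb{\psi_1}{k-\epsilon\chi}+\kb{\psi_2}{k+\epsilon\chi}.
\end{equation}
The noise hides interference between components which are far apart in position or in momentum. So we want $k$ to be close to $\epsilon\chi$ at moderate positions and close to $-\epsilon\chi$ at moderate momenta. Section~\ref{sec:9.1} constructs such a $k$ with $\epsilon$ much larger than the error. Section~\ref{sec:9.2} gives the bounds on the densities, and Section~\ref{sec:9.3} concludes.

We write $\|f\|_{(\pm1)}=\|(\bN+1)^{\pm1/2}f\|$. For $\zeta=(q,p)\in\R^2$ we put
\[
Vf(\zeta)=\pi^{-1/4}\int f(x)e^{-(x-q)^2/2-ipx}dx .
\]
Then $|Vf(\zeta)|=|\mathcal{B}f(z)|e^{-|z|^2/2}$ for $z=(q-ip)/\sqrt2$, and $|Vf(q,p)|=|V\hat f(p,-q)|$.

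\subsection{Construction of the perturbation $k$}
\label{sec:9.1}

For $\gamma>1/2$, Hardy's theorem in its $\mathbb{L}_2$ form says that the ranges of $e^{-\gamma\bQ^2}$ and $e^{-\gamma\bP^2}$ meet only at $0$. We need the following quantitative version.

\begin{lm}
\label{lm:hardy}
Let $\gamma>1/2$ and $h_\gamma<\kappa<1$. There is a constant $C$ with the following property. For $g_1,g_2\in\mathbb{L}_2(\R)$, put $f_1=e^{-\gamma\bQ^2}g_1$ and $f_2=e^{-\gamma\bP^2}g_2$. Then for $j=1,2$ and $z\in\mathbb{C}$,
\[
|\mathcal{B}f_j(z)|\leq C(1+|z|)^5e^{|z|^2/2}\,\|f_1+f_2\|_{(-1)}^{1-\kappa}\,\big(\|g_1\|+\|g_2\|\big)^\kappa .
\]
\end{lm}

\begin{proof}
By homogeneity we may assume that $\|g_1\|+\|g_2\|=1$, so that $\|f_1+f_2\|_{(-1)}\leq1$. Let $\delta\in(0,1]$ be any upper bound for this norm.

\emph{Step 1: growth bounds.} Put $w=z^2/2$, so that $(\re z)^2=|w|+\re w$. Recall that $r=1/(2\gamma+1)$. The Cauchy--Schwarz inequality in \eqref{bargmann} gives
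\[
|\mathcal{B}f_1(z)|\leq Ce^{-\re w+r(\re z)^2}=Ce^{r|w|-(1-r)\re w}.
\]
The Fourier transform acts on Bargmann transforms by $z\mapsto-iz$. So $\mathcal{B}f_2$ satisfies the same bound with $-w$ in place of $w$. The Hermite expansion gives
\[
|\mathcal{B}(f_1+f_2)(z)|\leq\delta\Big(\sum_j(j+1)\frac{|z|^{2j}}{j!}\Big)^{1/2}\leq\delta(1+|w|)e^{|w|}.
\]
Write $\mathcal{B}f_j(z)=G_j^{\rm ev}(w)+zG_j^{\rm odd}(w)$ with entire functions of $w$. Let $(G_1,G_2)$ be either the even pair or the odd pair. Then
\begin{gather}
\label{growth1}
|G_1(w)|\leq Ce^{r|w|-(1-r)\re w},\qquad|G_2(w)|\leq Ce^{r|w|+(1-r)\re w},\\
\label{growth2}
|G_1(w)+G_2(w)|\leq C\delta(1+|w|)e^{|w|}.
\end{gather}
For the odd pair we divide by $z$ when $|z|\geq1$ and use the maximum principle when $|z|\leq1$. It is enough to prove that
\begin{equation}
\label{goal}
|G_j(w)|\leq C\delta^{1-\kappa}(1+|w|)^2e^{|w|}.
\end{equation}

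\emph{Step 2: Borel transforms.} We recall P\'olya's theorem, see Boas (1954) \cite[Chapter 5]{Boa}. Suppose that $G$ is entire and $|G(w)|\leq Ce^{r|w|+x_0\re w}$ with $x_0$ real. Then its Borel transform $\check G(\xi)=\sum_jG^{(j)}(0)\xi^{-j-1}$ extends holomorphically to $|\xi-x_0|>r$. It equals $\int G(w)e^{-\xi w}dw$, taken along the ray from $0$ on which $(\xi-x_0)w>0$. Moreover,
\begin{equation}
\label{polya}
G(w)=\frac1{2\pi i}\oint\check G(\xi)e^{\xi w}d\xi
\end{equation}
for any contour which winds once around the disc $|\xi-x_0|\leq r$.

By \eqref{growth1}, $\check G_1$ is holomorphic outside $D_-$ and $\check G_2$ is holomorphic outside $D_+$. Let $S=\check G_1+\check G_2$. The ray integrals and \eqref{growth1}--\eqref{growth2} give
\begin{equation}
\label{Sbounds}
|S(\xi)|\leq\frac C{\operatorname{dist}(\xi,D_+\cup D_-)},\qquad
|S(\xi)|\leq\frac{C\delta}{(|\xi|-1)^2}\quad\text{if }1<|\xi|\leq2 .
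\end{equation}

\emph{Step 3: propagation of smallness.} By Lemma~\ref{lm:harmonic} we can fix $\gamma'\in(1/2,\gamma)$ with $h_{\gamma'}\leq\kappa$. Put $\nu=r(\gamma/\gamma'-1)\in(0,1)$. Then $(r+\nu)/(1+\nu)=1/(2\gamma'+1)$. So the disc $|\xi|<1+\nu$, with the closed $\nu$-neighbourhoods of $D_\pm$ removed, is exactly $(1+\nu)\Omega_{\gamma'}$. By \eqref{Sbounds}, $|S|\leq C$ on the closure of this domain, and $|S|\leq C\delta$ on its outer circle. Apply the maximum principle to
\[
\log|S(\xi)|-\big(1-u_{\gamma'}(\xi/(1+\nu))\big)\log\delta .
\]
Since $u_{\gamma'}\leq h_{\gamma'}\leq\kappa$ on the imaginary axis, we obtain
\begin{equation}
\label{segment}
|S(iy)|\leq C\delta^{1-\kappa}\qquad\text{for }|y|\leq1+\nu .
\end{equation}

\emph{Step 4: inversion.} Fix $w$. Let $\Gamma$ be the boundary of the half-disc $\{|\xi|\leq R,\ \re\xi\leq0\}$, where $R=1+\nu/(1+|w|)$. It surrounds $D_-$, and $\check G_2$ is holomorphic on a neighbourhood of this half-disc. By \eqref{polya},
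\[
G_1(w)=\frac1{2\pi i}\oint_\Gamma S(\xi)e^{\xi w}d\xi .
\]
On $\Gamma$ we have $|e^{\xi w}|\leq e^{1+|w|}$. We use \eqref{segment} on the diameter and the second bound of \eqref{Sbounds} on the semicircle. This gives \eqref{goal} for $G_1$. The right half-disc gives it for $G_2$.
\end{proof}

\begin{lm}
\label{lm:k}
Let $\gamma_1>1/2$ and $h_{\gamma_1}<\kappa<1$. Let $\chi\in\mathbb{L}_2(\R)$ satisfy
\begin{equation}
\label{chi}
\int_{\R^2}(1+|\zeta|)^5|V\chi(\zeta)|\,d\zeta<\infty .
\end{equation}
Then there is a constant $C$ such that, for every $0<\delta\leq1$, some vector $k$ satisfies
\[
\|k\|_{(1)}\leq C,\qquad\|e^{-\gamma_1\bQ^2}(k-\delta^\kappa\chi)\|\leq C\delta,\qquad\|e^{-\gamma_1\bP^2}(k+\delta^\kappa\chi)\|\leq C\delta .
\]
\end{lm}

\begin{proof}
For $g_1,g_2\in\mathbb{L}_2(\R)$ let $f_1=e^{-\gamma_1\bQ^2}g_1$ and $f_2=e^{-\gamma_1\bP^2}g_2$. Compute $\langle\chi,f_1-f_2\rangle$ in the Bargmann space, and apply Lemma~\ref{lm:hardy} and \eqref{chi}. This gives
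\begin{align*}
\delta^\kappa|\langle\chi,f_1-f_2\rangle|
&\leq C\|f_1+f_2\|_{(-1)}^{1-\kappa}\big(\delta\|g_1\|+\delta\|g_2\|\big)^\kappa\\
&\leq C\big(\|f_1+f_2\|_{(-1)}+\delta\|g_1\|+\delta\|g_2\|\big).
\end{align*}
So $\delta^\kappa\langle\chi,f_1-f_2\rangle$ is a linear functional, of norm at most $C$, of the triple
\[
\big((\bN+1)^{-1/2}(f_1+f_2),\ \delta g_1,\ \delta g_2\big)\in\mathbb{L}_2(\R)^3 .
\]
By the Riesz theorem there are $v_0,v_1,v_2$ of norm at most $C$ such that, with $k=(\bN+1)^{-1/2}v_0$,
\[
\delta^\kappa\langle\chi,f_1-f_2\rangle=\langle k,f_1+f_2\rangle+\delta\langle v_1,g_1\rangle+\delta\langle v_2,g_2\rangle
\]
for all $g_1,g_2$. Taking $g_2=0$ gives $e^{-\gamma_1\bQ^2}(k-\delta^\kappa\chi)=-\delta v_1$. Taking $g_1=0$ gives $e^{-\gamma_1\bP^2}(k+\delta^\kappa\chi)=-\delta v_2$.
\end{proof}

\subsection{The vectors $\psi_1,\psi_2$ and their noisy densities}
\label{sec:9.2}

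As in \cite{BGA} and \cite{Mez06}, we arrange for the reference density to have polynomial tails. Let $\mathcal{D}$ be the set of compactly supported functions of class $C^6$ which are $C^\infty$ on $(-\infty,0]$ and on $[0,\infty)$, and whose seventh derivative has a nonzero jump at $0$. The set $\mathcal{D}$ is dense for the norm $\|\cdot\|_{(1)}$. Indeed $C_c^\infty(\R)$ is dense, and we may add a small multiple of one fixed element of $\mathcal{D}$.

For $f\in\mathcal{D}$, integration by parts gives
\begin{equation}
\label{upperV}
|\hat f(p)|\leq C(1+|p|)^{-8},\qquad|Vf(q,p)|\leq Ce^{-q^2/4}(1+|p|)^{-8}.
\end{equation}
It also gives $Vf(q,p)=c_fe^{-q^2/2}p^{-8}+O(|p|^{-9})$, where $c_f\neq0$ is proportional to the jump. Hence
\begin{equation}
\label{lowerV}
|Vf(q,p)|\geq c|p|^{-8}\qquad\text{for }|q|\leq1\text{ and }|p|\text{ large}.
\end{equation}

\begin{lm}
\label{lm:tail}
Let $\eta<1/2$ and $\psi=\psi_1+\psi_2$ with $\psi_1,\hat\psi_2\in\mathcal{D}$. Then
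\[
p_{\kb{\psi}{\psi}}(y|\phi)\geq c(1+|y|)^{-16}\qquad\text{for all }y\text{ and }\phi .
\]
\end{lm}

\begin{proof}
The Husimi function $|V\psi|^2/(2\pi)$ has Fourier transform $\Wt_{\kb{\psi}{\psi}}(t)e^{-|t|^2/4}$. By \eqref{fourier},
\[
p_{\kb{\psi}{\psi}}(y|\phi)=\frac1{2\pi}\int_{\R^2}|V\psi(\zeta)|^2\,\mathcal{N}(y-\zeta\cdot\theta_\phi)\,d\zeta,
\]
where $\mathcal{N}$ is the centred Gaussian density of variance $2\gamma-1/2>0$. This is bounded below, uniformly in $\phi$, on bounded sets of $y$.

For large $|y|$, choose $\zeta_0$ on one of the coordinate axes with $\zeta_0\cdot\theta_\phi=y$ and $|y|\leq|\zeta_0|\leq\sqrt2|y|$. On the unit disc centred at $\zeta_0$, one of $|V\psi_1|$, $|V\psi_2|$ is at least $c|y|^{-8}$ by \eqref{lowerV}. The other is at most $Ce^{-cy^2}$ by \eqref{upperV}. We conclude by integrating over this disc.
\end{proof}

\begin{lm}
\label{lm:hidden}
Let $0<\gamma_1<\gamma$ and $f\in\mathcal{D}$. There is a constant $C$ such that, for all $g\in\mathbb{L}_2(\R)$ and all $\phi$,
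\[
\int_\R\big|p_{\kb{f}{g}}(y|\phi)\big|^2(1+|y|)^{16}dy\leq C\|e^{-\gamma_1\bQ^2}g\|^2 .
\]
If instead $\hat f\in\mathcal{D}$, the same holds with $\bP$ in place of $\bQ$.
\end{lm}

\begin{proof}
Conjugation by the Fourier transform shifts $\phi$ by $\pi/2$ and exchanges $\bQ^2$ and $\bP^2$. So it suffices to prove the first statement, for all real $\phi$.

Let $H$ be the Wigner function of $\kb{f}{g}$ convolved with the centred Gaussian density of covariance $2\gamma I$. Explicitly,
\[
H(q,p)=c\iint f(x)\overline{g(x')}\,e^{-ip(x-x')}e^{-\gamma(x-x')^2-(2q-x-x')^2/(16\gamma)}dx\,dx' .
\]
Put $g_1=e^{-\gamma_1\bQ^2}g$. Choose $f_0\in C_c^\infty(\R)$ equal to $1$ on the support of $f$, and let
\[
L_q(x,x')=f_0(x)\,e^{\gamma_1x'^2-\gamma(x-x')^2-(2q-x-x')^2/(16\gamma)}.
\]
The variable $x$ stays bounded. Since $\gamma_1<\gamma$, the quadratic part of the exponent in $(x',q)$ is negative definite. So every derivative of $L_q$ in $(x,x')$ is bounded by $Ce^{-c(x'^2+q^2)}$, and
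\[
|\hat L_q(s,s')|\leq Ce^{-cq^2}(1+|s|)^{-10}(1+|s'|)^{-2}.
\]
Fourier inversion of $L_q$ gives
\[
H(q,p)=c\iint\hat L_q(s,s')\,\hat f(p-s)\,\overline{\hat g_1(p+s')}\,ds\,ds' .
\]
By \eqref{upperV}, $|H(q,p)|\leq Ce^{-cq^2}(1+|p|)^{-8}g_2(p)$, where $g_2=|\hat g_1|*(1+|\cdot|)^{-2}$. Young's inequality gives $\|g_2\|\leq2\|g_1\|$. With the weight $\omega(q,p)=(1+|q|)^{-16}(1+|p|)^{-16}$ we obtain
\begin{equation}
\label{weighted}
\int_{\R^2}|H|^2/\omega\leq C\|g_1\|^2 .
\end{equation}
In particular $H$ is integrable. By \eqref{fourier}, $p_{\kb{f}{g}}(y|\phi)$ is the integral of $H$ over the line $l_y=\{\zeta:\zeta\cdot\theta_\phi=y\}$.

We claim that $\int_{l_y}\omega\leq C(1+|y|)^{-16}$ uniformly in $\phi$. By symmetry we may assume that $|\cos\phi|\geq|\sin\phi|$. Parametrizing the line by $p$ gives
\[
\int_{l_y}\omega\leq\sqrt2\int_\R(1+|y-p\sin\phi|)^{-16}(1+|p|)^{-16}dp ,
\]
which is bounded. Let $|y|\geq1$. The region $|p\sin\phi|\leq|y|/2$ contributes at most $C|y|^{-16}$. The other region is empty if $\sin\phi=0$, and otherwise contributes at most $(2|\sin\phi|/|y|)^{16}\cdot C/|\sin\phi|$. This proves the claim.

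By the Cauchy--Schwarz inequality on $l_y$,
\[
\big|p_{\kb{f}{g}}(y|\phi)\big|^2(1+|y|)^{16}\leq C\int_{l_y}|H|^2/\omega .
\]
We integrate in $y$ and use \eqref{weighted}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:3} and of the lower bound in Theorem~\ref{theo:1}}
\label{sec:9.3}

\paragraph{Choice of the states}
Choose a unit vector $\chi_0\perp\psi_0$ in the span of $|0\rangle$ and $|1\rangle$. Then $\mathcal{E}(\psi_0)+\mathcal{E}(\chi_0)<2E$. The Fourier transform preserves $\|\cdot\|_{(1)}$. So we can fix $\psi_1,\psi_2$ with $\psi_1,\hat\psi_2\in\mathcal{D}$, as close as we wish in this norm to $(\psi_0+\chi_0)/2$ and $(\psi_0-\chi_0)/2$ respectively. Then $\psi=\psi_1+\psi_2$ and $\chi=\psi_1-\psi_2$ are as close as we wish to $\psi_0$ and $\chi_0$. These vectors do not depend on $n$, and $\chi$ satisfies \eqref{chi} by \eqref{upperV}.

Fix $\kappa$ with $h_\gamma<\kappa<\min(1,h_\gamma+\varepsilon)$. By Lemma~\ref{lm:harmonic} there is $\gamma_1\in(1/2,\gamma)$ with $h_{\gamma_1}<\kappa$. Apply Lemma~\ref{lm:k} with $\delta=n^{-1/2}$, and divide the resulting vector by $\log n$. We obtain $k=k_n$ with $\|k\|_{(1)}\to0$ and
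\begin{equation}
\label{kn}
\|e^{-\gamma_1\bQ^2}(k-\epsilon\chi)\|+\|e^{-\gamma_1\bP^2}(k+\epsilon\chi)\|\leq\frac C{\sqrt n\,\log n},\qquad\epsilon=\frac{n^{-\kappa/2}}{\log n}.
\end{equation}
Define $\tau_0,\tau_1$ by \eqref{hyp}, and put $\rho_{j,n}=\tau_j/\Tr\tau_j$.

\paragraph{Membership in the hypotheses}
The state $\rho_{0,n}$ is pure. Both states converge to $\kb{\psi}{\psi}/\|\psi\|^2$ in trace norm, and their energies converge to its energy. This gives property 1 if $\psi$ is close enough to $\psi_0$.

Let $\mu_1,\mu_2$ be the nonzero eigenvalues of $\rho_{1,n}$, and let $\Pi$ be the projection on the span of $\psi-k$ and $\chi$. Then $\rho_{1,n}-\rho_{1,n}^2=\mu_1\mu_2\Pi$ and $m(\rho_{1,n})=2\mu_1\mu_2$. So $\rho_{1,n}\in\mathcal{C}(E)$ if and only if $\Tr(\Pi\bN)\leq2E$. This holds for large $n$, because $\Tr(\Pi\bN)$ depends continuously on the two spanning vectors for the norm $\|\cdot\|_{(1)}$. The product of the nonzero eigenvalues of $\tau_1$ is a Gram determinant, and therefore
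\[
m(\rho_{1,n})=8\epsilon\,\frac{\|\psi-k\|^2\|\chi\|^2-|\langle\psi-k,\chi\rangle|^2}{(\Tr\tau_1)^2}\geq\epsilon\geq n^{-h_\gamma/2-\varepsilon}
\]
for large $n$. This is property 2.

\paragraph{Distance between the laws}
We have $\tau_0+\tau_1\geq2\kb{\psi}{\psi}$. So Lemma~\ref{lm:tail} gives $p_{\tau_0}+p_{\tau_1}\geq c(1+|y|)^{-16}$. Apply Lemma~\ref{lm:hidden} to the two terms of $J$ in \eqref{diff}, and use \eqref{kn}. Uniformly in $\phi$,
\[
\int\big(\sqrt{p_{\tau_0}}-\sqrt{p_{\tau_1}}\big)^2dy\leq\int\frac{(p_{\tau_0}-p_{\tau_1})^2}{p_{\tau_0}+p_{\tau_1}}dy\leq\frac C{n\log^2n}.
\]
In any normed space, $\big\|f/\|f\|-g/\|g\|\big\|\leq2\|f-g\|/\|f\|$. Since $\Tr\tau_0$ is bounded below, the same bound holds for the normalized densities. Hence, for every $\phi$,
\[
\int\sqrt{p_{\rho_{0,n}}(y|\phi)\,p_{\rho_{1,n}}(y|\phi)}\,dy\geq1-\frac C{n\log^2n}.
\]
The conditional law of $\Phi_\ell$ given the past is the same under both states. Integrating out the observations from the last to the first, we see that the Hellinger affinity of the two joint laws is at least $(1-C/(n\log^2n))^n$. This tends to $1$, which proves property 3 and Theorem~\ref{theo:3}.

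Finally take $\psi_0=|0\rangle$, which is allowed because $E>1/2$. The sum of the two error probabilities of any test is at least one minus the total variation distance. So $\inf_\Delta\mathcal{R}_n(\Delta,n^{-h(\eta)/2-\varepsilon})\to1$. This is the lower bound in Theorem~\ref{theo:1}.\qed

\subsection{Proof of the lower bound in Theorem~\ref{theo:2} and of Remark~\ref{rmq:class}}
\label{sec:9.4}

\paragraph{The parametric lower bound}
Take $\rho_0=\kb{0}{0}$ and $\rho_1=(1-\epsilon)\kb{0}{0}+\epsilon\kb{1}{1}$. Then $\rho_1\in\mathcal{C}(1/2)$ and $m(\rho_1)=2\epsilon(1-\epsilon)$. For every phase, $Z$ is centred Gaussian with variance $1/(2\eta)$ under $\rho_0$. The likelihood ratio is $1+\epsilon\eta(2\eta Z^2-1)$. So the $\chi^2$ divergence for $n$ observations is $(1+2\epsilon^2\eta^2)^n-1$, however the phases are chosen. With $\epsilon=c/\sqrt n$ and $c$ small, the total variation distance is less than $1-\alpha$.\qed

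\paragraph{Proof of Remark~\ref{rmq:class}}
Take a unit vector $f\in\mathcal{D}$ with $\mathcal{E}(f)\leq E/2$. Put $\gamma_1=\gamma/2$, $L^2=4(\log n)/\gamma_1$, $g=f(\cdot-L)$ and $\epsilon=E/(2L^2)$. For large $n$ the supports of $f$ and $g$ are disjoint, $\mathcal{E}(g)\leq L^2$, and $\|e^{-\gamma_1\bQ^2}g\|\leq e^{-\gamma_1L^2/2}=n^{-2}$.

Compare the pure state with vector $\sqrt{1-\epsilon}\,f+\sqrt\epsilon\,g$ and the mixture $(1-\epsilon)\kb{f}{f}+\epsilon\kb{g}{g}$. Both have energy at most $E$, and the impurity of the mixture is at least $c/\log n$. Their difference is $\sqrt{\epsilon(1-\epsilon)}\,(\kb{f}{g}+\kb{g}{f})$. By Lemma~\ref{lm:hidden} and the Cauchy--Schwarz inequality, their densities differ by at most $Cn^{-2}$ in $\mathbb{L}_1$. So the total variation distance for $n$ observations tends to $0$.\qed

\end{document}
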